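# The Price of Memory in Selective Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective imitation learning (Goel, Pei and Wang, 2026) lets a policy stop when a change of dynamics takes it beyond what its demonstrations support. For Markov experts its sample complexity is free of the horizon $H$, even though test rollouts show only states. We show that this can fail as soon as a stochastic expert remembers one of its own actions, and we determine what memory costs. When all policies in the class $\Pi$ share one memory architecture, let $\ell$ be the maximum number of leaves in a subtree of the memory graph. For $|\Pi|\ge\ell^2$, stopping rate $\alpha$ and regret $\epsilon$ require $\Theta(\ell\log|\Pi|/(\alpha\epsilon^2))$ labeled rollouts in the worst case. Remembering the previous binary action thus costs a factor $H$, and remembering a running total costs $H^2$. When each policy has its own automaton and actions are binary, there are three regimes. One memory state costs nothing, two cost $\exp(\Theta(\sqrt{H\log(1/\epsilon)}))$, and three cost $\Theta(2^H)$, as much as unlimited memory. All the lower bounds hold with unlimited test rollouts.

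## 1 Introduction

A policy learned from demonstrations may be deployed under dynamics it has never seen. Goel, Pei and Wang (2026) showed that it can still learn when to stop. Their learner receives state-action demonstrations from a training environment and state-only recordings of the same expert in the test environment. It rarely stops in the first, and it has low regret until it stops in the second. For bounded total cost, the number of rollouts depends on $\log|\Pi|$ and not on the horizon.

Their policies are Markov. In ordinary behavior cloning this assumption is harmless, because the history can be appended to the state. Here that step is unavailable, because past actions are missing from the test recordings. The issue arises in each of their motivating applications: a steering command depends on the previous command, a dose on the total already given, and a trade on the position built up by earlier trades. We therefore ask: *how much memory can an expert have before its recordings no longer tell us when to stop?*

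### 1.1 Our approach and results

Our lower bounds use *decoys*. The test state displays many possible action histories, and only one of them is the expert's. The recordings have the same law whichever one it is, so the learner must check every decoy against labeled data. Our upper bounds show that no construction can hide the expert among substantially more decoys.

**Shared memory (Section 3).** Suppose all policies read the same summary of past actions. For every such summary, we show that the price of memory is the *leaf number* $\ell$ of its transition graph. The bounds match up to constants when $|\Pi|\ge\ell^2$, and up to a logarithm otherwise. For a fixed finite automaton the price is either $\Theta(1)$ or $\Theta(H)$.

**Private memory (Section 4).** Suppose each policy has its own automaton with $W$ states, and actions are binary. For $\alpha=\epsilon$, long horizons and large classes, the minimax number of labeled rollouts is as follows.

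| Memory states | Labeled rollouts |
|---|---|
| $W=1$ | $\Theta(\epsilon^{-3}\log\lvert\Pi\rvert)$ |
| $W=2$ | $\exp\big(\Theta(\sqrt{H\log(1/\epsilon)})\big)\log\lvert\Pi\rvert$ |
| $W\ge3$ | $\Theta(2^H\epsilon^{-3}\log\lvert\Pi\rvert)$ |

The two-state case takes the most work. Its lower bound adaptively merges decoys that have been told apart by chance, and its upper bound combines a set-pair argument with linear algebra over $\mathbb F_2$.

### 1.2 Related work

Three lines of work are relevant. The first is learning with abstention under arbitrary shift, introduced as PQ learning by Goldwasser et al. (2020) and developed by Kalai and Kanade (2021). The closest work is Goel, Pei and Wang (2026), hereafter GPW. For stochastic Markov experts they prove an $\tilde O(\epsilon^{-5})$ labeled upper bound and a single-step $\Omega(\log|\Pi|/\epsilon^3)$ lower bound. We take from them the model, validator policies, the exchangeability argument, and the device of placing slightly biased coins in a rarely visited region. We know of no earlier lower bound for this problem that grows with the horizon at fixed cost scale and class size.

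The second concerns history dependence. Foster, Block and Misra (2024) give a horizon-free likelihood analysis of behavior cloning, and that analysis is unaffected by memory. Zeng et al. (2026) discuss non-Markov human demonstrators in robotics. Zhang and Jiang (2025), Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation with history-dependent policies. In those problems actions are logged and states may be latent. Our environments are fully observed, and the test actions are missing.

The third supplies combinatorial tools. Our count of exposed validators is a sequential relative of the star number of Hanneke and Yang (2015). The description of two-state automata by resets and parities is familiar from the learning of width-two branching programs, where widths two and three appear to differ computationally (Ergün, Kumar and Rubinfeld, 1995; Bshouty, Tamon and Wilson, 1998). Our separation is statistical. The random patterns in Appendix B.2 adapt the probabilistic proof of set-pair inequalities (Bollobás, 1965; Tuza, 1987).

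## 2 Problem Formulation

**Environments and policies.** The training environment $M$ and test environment $N$ are MDPs with horizon $H$, a countable state space $\mathcal S$, and a finite action set $\mathcal A\supseteq\{0,1\}$ of size $A$. Their initial distributions and transitions may differ arbitrarily. The costs $c_h(s,a)\ge0$ are unobserved and sum to at most $1$ along any trajectory.

A policy maps each history $x_h=(s_1,a_1,\dots,s_h)$ to a distribution $\pi(\cdot\mid x_h)$. We write $\mathcal P_E^\pi$ for its trajectory law in environment $E$. The squared Hellinger distance $1-\sum\sqrt{pq}$ is denoted $d_H^2$ for actions and $D_H^2$ for trajectories.

**Stopping times.** A selective policy $(\pi,\tau)$ decides from $x_h$ whether to stop at step $h$, with $\tau=H+1$ if it never stops. The rule may use an independent random seed. Its *stopping rate* is $\Pr_{M,\pi}(\tau\le H)$, and its *stopped regret* is
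$$\mathbb E_{N,\pi}\Big[\sum_{h<\tau}c_h\Big]-\mathbb E_{N,\pi^\star}\Big[\sum_{h<\tau}c_h\Big].$$
Its *switched regret* is the excess total cost in $N$, over $\pi^\star$, of following $\pi$ before $\tau$ and $\pi^\star$ from $\tau$ on. Every result below holds for both regrets.

### 2.1 Problem statement

**Problem 1 (Selective imitation).** The learner knows a finite class $\Pi$ containing the expert $\pi^\star$. It receives $m$ independent trajectories from $(M,\pi^\star)$ and $n$ independent state sequences from $(N,\pi^\star)$. It must output $(\pi,\tau)$ with $\pi\in\Pi$, stopping rate at most $\alpha$ (*completeness*), and regret at most $\epsilon$ (*soundness*).

As in GPW, the output policy lies in $\Pi$. A learner without this restriction is called *improper*.

**Definition 1 (Shared memory and leaf number).** A *memory graph* $G$ has layers $Z_1,\dots,Z_H$, a single root in $Z_1$, and maps $\phi_h:Z_h\times\mathcal A\to Z_{h+1}$ that define its edges. A *$G$-policy* has the form $\pi_h(\cdot\mid s_h,z_h)$, where $z_{h+1}=\phi_h(z_h,a_h)$. The *leaf number* $\ell(G)$ is the maximum number of leaves in a directed subtree of $G$ that starts at the root.

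**Definition 2 (Private memory).** A *$W$-state policy* has the form $\pi_h(\cdot\mid s_h,z_h)$, where $z_h$ takes $W$ values, $z_1$ is fixed, and $z_{h+1}=\phi^\pi_h(z_h,s_h,a_h)$. The update is part of the policy and may vary across $\Pi$.

Let $m^\star(G,B)$ be the least $m$ such that every class of at most $B$ $G$-policies, on any state space, has a learner that solves Problem 1 with probability $2/3$ for all $M,N,c,\pi^\star$. Any finite $n$ is allowed. Define $m^\star_W(B)$ in the same way for $W$-state policies with binary actions.

## 3 Selective Execution with Shared Memory

We begin with an example, then develop one tool for upper bounds and one for lower bounds. Section 4 reuses both tools.

### 3.1 First attempt: Appending the memory to the state

A policy with memory is Markov in $(s_h,z_h)$, so one might run the algorithm of GPW on this pair. That requires filling in $z_h$ on the test recordings. The following example rules out every way of doing so with few labels.

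**Proposition 3.1 (One-time pad).** Let $\mathcal S=\mathcal A=\{0,1\}$, $H\ge2$ and $\alpha=\epsilon=1/8$. There is a class of $2^H$ three-state policies for which every learner with success probability $2/3$, proper or not, needs $m\ge2^H/48$. This holds even though $M$ is known and the expert's state sequences have the same known law in $M$ and $N$.

*Proof.* The *key* of a history $x_H$ is $(a_h\oplus s_{h+1})_{h<H}$. For $w\in\{0,1\}^{H-1}$ and $\sigma\in\{0,1\}$, let $\pi_{w,\sigma}$ play fair bits, except that it plays $a_H=\sigma$ when the key is $w$. Its memory holds either the previous action or a flag saying that the key has already departed from $w$.

Fix $s_1=0$. In $M$, all later states are independent fair bits. In $N_w$, let $s_{h+1}=a_h\oplus w_h$. Under the expert, the states in $N_w$ are also independent fair bits. The instance $(w,\sigma)$ has expert $\pi_{w,\sigma}$, test environment $N_w$, and cost $\mathbf 1[a_H\ne\sigma]$. The expert's test cost is zero.

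Fix an output, and let $r(w)$ be its probability of stopping in $N_w$. Under any policy the key in $M$ is uniform, and conditioning on key $w$ gives $N_w$. Completeness therefore says $\mathbb E_w r(w)\le1/8$, so $r(w)\le1/2$ for at least $3/4$ of the keys. For each such key, the regrets for $\sigma=0$ and $\sigma=1$ sum to $1-r(w)$, so one of them is at least $1/4$. Every output thus fails on at least $3/8$ of the instances.

The training sample is within total variation $m2^{1-H}$ of a sample with only fair actions, whose law does not depend on the instance. Hence $3/8-m2^{1-H}\le1/3$. ∎

### 3.2 Validation when actions are hidden

Fix a base policy $\pi_0$, a cap $\eta\in(0,1]$, and a set $\mathcal T_\pi$ of *admissible* trajectories for each $\pi\in\Pi$. For shared memory we take $\eta=1$ and let every trajectory be admissible.

**Definition 3 (Validators and exposure).** A *validator* for $\pi$ draws independent uniform variables $U_1,\dots,U_H\in[0,1)$. It *rings* at $x_h$ if
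$$d_H^2\big(\pi(\cdot\mid x_h),\pi_0(\cdot\mid x_h)\big)>\min(U_h,\eta).$$
Given a list of validators and a state sequence $T$, a validator for $\pi$ is *exposed* if some action sequence completes $T$ to a trajectory in $\mathcal T_\pi$ on which it rings strictly before all the others.

When the actions are known, at most one validator can ring first. When they are hidden, different validators may ring first on different completions.

**Lemma 3.2.** For $G$-policies, at most $\ell(G)$ validators in any list are exposed on any state sequence.

*Proof.* Given the states, whether a validator rings at step $h$ depends only on $z_h$. Each validator thus marks a set of nodes. An exposed validator has a path from the root whose last node is marked by it alone and whose other nodes are unmarked. These endpoints are distinct, and none has an outgoing edge in the union of the paths. Keeping one incoming edge at each non-root node of the union gives a tree in which every endpoint is a leaf. ∎

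To *draw a validator from* $p\in\Delta(\Pi)$, draw a policy from $p$ and then its variables $U_h$. Let $u(\pi;p,T)$ be the probability that a validator for $\pi$ is exposed on $T$ when listed with $K$ independent validators drawn from $p$.

> **Algorithm 1 (Validation over hidden actions).**
>
> 1. Let $\mathcal L(\pi)$ be the likelihood of the training actions and $d=\log(3|\Pi|/\delta)$. Choose $\pi_0\in\arg\max_\Pi\mathcal L$, and set $V=\{\pi:\mathcal L(\pi)\ge e^{-d}\mathcal L(\pi_0)\}$.
> 2. Let $p_1$ be uniform on $V$. For the test sequences $T_1,\dots,T_n$, set $p_{t+1}(\pi)\propto p_t(\pi)\,(1+u(\pi;p_t,T_t))$.
> 3. Return $\pi_0$ with the following rule. Draw $t$ uniformly from $[n]$, draw $K$ validators from $p_t$, and stop when one of them rings.

**Theorem 3.3 (Guarantee for Algorithm 1).** Suppose that at most $\kappa$ validators are exposed for any base policy in $\Pi$, any list and any state sequence. Suppose also that $\Pr_{N,\pi^\star}(\mathcal T_{\pi^\star})\ge1-\epsilon^2/24$. If
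$$K=\lceil192\kappa/\epsilon^2\rceil,\qquad n\ge192d/\epsilon^2,\qquad m\ge24Kd/(\eta\alpha),$$
then Algorithm 1 solves Problem 1 with probability at least $1-\delta$.

The number of test rollouts does not depend on $\kappa$, so the whole price of memory is paid in labels.

**Deterministic classes pay nothing for memory.** For such a class, let $\mathcal T_\pi$ contain the trajectories whose actions follow $\pi$. Until an exposed validator rings, those actions agree with $\pi_0$. All exposed validators therefore ring along the single action sequence that $\pi_0$ generates from $T$, and $\kappa=1$.

### 3.3 Lower bounds via decoys

**Definition 4 (Decoy system).** A *decoy system* of size $\kappa$ and strength $\beta$ has dynamics $N_1,\dots,N_\kappa$ on a finite state space, a policy $\pi_\circ$, sets $E_j$ of pairs $(h,s)$, and sets $D_j$ of *trigger* histories. It satisfies the following conditions for each $j$.

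- **(D1)** Under any policy, $N_j$ meets $E_j$ exactly once, at the *decision step* $h^\star$. Actions from that step on do not affect the states.
- **(D2)** The law of the state sequence under $(N_j,\pi_\circ)$ does not depend on $j$.
- **(D3)** Almost surely under $(N_j,\pi_\circ)$, no history before $h^\star$ lies in any $D_i$, the history $x_{h^\star}$ lies in no $D_i$ with $i\ne j$, and $\pi_\circ(\cdot\mid x_{h^\star})$ is a fair bit.
- **(D4)** $\Pr_{N_j,\pi_\circ}(x_{h^\star}\in D_j)\ge\beta$.

For $y\in[-1,1]$, the policy $\pi_{j,y}$ follows $\pi_\circ$ outside $D_j$. On $D_j$ it plays $1$ with probability $(1+y)/2$ and $0$ otherwise.

**Theorem 3.4 (Decoy lower bound).** Fix a decoy system. Let $\alpha,\epsilon\le\beta/8$ and $B\ge64\kappa/\beta^2$, and put $b=8\epsilon/\beta$. There is a class of at most $B$ policies for which success with probability $2/3$ requires
$$m\ \ge\ \frac{\beta\kappa}{16\alpha b^2}\log\frac{\beta^2B}{64\kappa},$$
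even if the learner knows the law of the test state sequences. With $b=1$ instead, the bound also holds for improper learners. Each policy in the class reads $(j,y)$ from the current state and acts as $\pi_{j,y}$, so it needs no additional memory.

**Lemma 3.5.** For every $\kappa\le\ell(G)$, there is a decoy system of size $\kappa$ and strength $1$ in which all the $\pi_{j,y}$ are $G$-policies.

*Proof sketch.* Take a subtree with $\kappa$ leaves. The state shows $\kappa$ labeled particles descending it, one to each leaf, according to a uniformly random assignment. In $N_j$, particle $j$ follows the actions, and the others rearrange themselves so that the assignment stays uniform. Policy $j$ is triggered when particle $j$ and the memory reach a leaf together. ∎

### 3.4 The minimax rate

**Theorem 3.6 (Price of shared memory).** Let $\alpha,\epsilon\le1/8$, $B\ge128$ and $L=\min\{\ell(G),B\}$. There are absolute constants $c,C>0$ such that, for every memory graph $G$,
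$$c\,\frac{L\log(eB/L)}{\alpha\epsilon^2}\ \le\ m^\star(G,B)\ \le\ C\,\frac{L\log B}{\alpha\epsilon^2}.$$
In particular, $m^\star(G,B)=\Theta(\ell(G)\log B/(\alpha\epsilon^2))$ when $B\ge\ell(G)^2$. The upper bound uses $O(\log B/\epsilon^2)$ test rollouts. Without its factor $\epsilon^{-2}$, the lower bound also holds for improper learners.

At $\ell=1$ the upper bound meets the single-step lower bound of GPW. The next result evaluates the leaf number for common forms of memory.

**Proposition 3.7.** For $H\ge2$, the leaf numbers are as follows.

| The policy remembers | $\ell(G)$ |
|---|---|
| its first action | $A$ |
| its previous action | $(A-1)(H-1)+1$ |
| its last $k$ actions, $1\le k<H$ | $\Theta(A^k(H-k))$ |
| the sum of its binary actions | $\Theta(H^2)$ |
| all its actions | $A^{H-1}$ |

If $G$ unrolls a fixed finite automaton, then $\ell(G)=\Theta(H)$ when some reachable state on a cycle has two distinct successors, and $\ell(G)=\Theta(1)$ otherwise.

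The first two rows use the same amount of memory but differ by a factor of order $H$. The size of the memory therefore does not determine its price.

## 4 Selective Execution with Private Memory

We now let each policy choose what to remember, as a recurrent policy does.

**Theorem 4.1 (Price of private memory).** There is an absolute constant $C$ such that the following hold for $\alpha=\epsilon\le2^{-7}$ and $H\ge C\log(1/\epsilon)$.

1. If $B\ge128$, then $m^\star_1(B)=\Theta(\epsilon^{-3}\log B)$.
2. If $\log B\ge C\sqrt{H\log(1/\epsilon)}$, then
$$m^\star_2(B)=\exp\Big(\Theta\big(\sqrt{H\log(1/\epsilon)}\big)\Big)\log B.$$
This lower bound also holds for improper learners.
3. If $W\ge3$ and $B\ge4^H$, then $m^\star_W(B)=\Theta(2^H\epsilon^{-3}\log B)$. The upper bound holds for arbitrary history-dependent policies.

Parts 1 and 3 follow from Section 3. Part 2 rests on the next two lemmas.

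### 4.1 Building decoys with one bit

The one-time pad needs three states because a policy stores an action until the next state says whether it was correct. With one bit, our policy instead declares in advance the steps at which it is *on guard*, and loses its bit if action $1$ is played at such a step. It must distinguish its own particle from every decoy while keeping its bit. The difficulty is that its own particle is as likely to play $1$ as any decoy.

**Lemma 4.2.** Let $k\ge1$ and $q\ge500$ be integers with $(k+1)q^2\le H-1$. There is a decoy system of size $\lfloor e^{kq/200}\rfloor$ and strength $4^{-k-1}$ in which all the $\pi_{j,y}$ are two-state policies.

*Proof sketch.* In a round of $q$ steps, each group of particles plays $1$ at rate $1/q$ and is on guard once. It thus risks its bit with probability $1/q$. Among many groups, a constant fraction can be paired *after the round* so that each member of a pair played $1$ during the other's guard. We merge these pairs. After $kq$ rounds, the number of groups has fallen by a factor $e^{\Omega(kq)}$, while each bit survives with probability $e^{-O(k)}$. A final phase separates the few remaining groups. ∎

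### 4.2 A matching bound on exposure

**Lemma 4.3.** Let $1\le\lambda\le H$ and $\eta=1/(128H^3)$. Two-state policies with binary actions have admissible sets such that $\Pr_{N,\pi}(\mathcal T_\pi)\ge1-2e^{-\lambda}$ in every environment $N$, and at most $\exp(O(\sqrt{H\lambda}))$ validators in any list are exposed on any state sequence.

*Proof sketch.* Each update of a bit either resets it or permutes it. After the last reset, the bit is a parity of the actions, provided we hold fixed the steps at which the other action would have reset it. We draw a random subcube of action sequences. With probability $e^{-O(\sqrt{H\lambda})}$, it contains a given exposed validator's action sequence and fixes all such steps for that validator. By linear independence, one subcube can do this for at most $H$ validators. ∎

## 5 Conclusion

State-only recordings show where an expert went, but they can conceal what it remembered. For shared memory, the resulting cost is the leaf number of the memory graph. For private memory, one bit already rules out a polynomial dependence on the horizon, and three states are as costly as the full history.

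Some questions remain. Theorem 3.6 leaves a logarithmic gap when the class size is close to or below the leaf number. Its factor $\epsilon^{-2}$ is proved for proper learners, as is the lower bound of GPW. We have not determined the constant in the two-state exponent. Finally, Algorithm 1 is a statistical procedure, and we make no claim about its running time.

## A Proofs from the Shared Memory Section

### A.1 A supporting Hellinger lemma

**Lemma A.1.** Let $\pi,\pi'$ have trajectory laws $\mathcal P,\mathcal P'$ in the same environment. Put $f_h=d_H^2(\pi(\cdot\mid x_h),\pi'(\cdot\mid x_h))$ and $F=1-\prod_{h\le H}(1-f_h)$. Then
$$\tfrac1{12}\mathrm{TV}(\mathcal P,\mathcal P')^2\ \le\ \mathbb E_\pi F\ \le\ 4D_H^2(\mathcal P,\mathcal P').$$

*Proof.* Write $S_h=\prod_{t\le h}(1-f_t)$. Following GPW, let $\bar{\mathcal P}$ be the law of the policy proportional to $\sqrt{\pi\pi'}$, defined arbitrarily where $f_h=1$. Then $\sqrt{\mathcal P\mathcal P'}=\bar{\mathcal P}S_H$, and hence
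$$\sqrt{\mathcal P\mathcal P'}=\bar{\mathcal P}^{1/2}(\mathcal PS_H^2)^{1/4}(\mathcal P')^{1/4}.$$
Hölder's inequality gives $\mathbb E_\pi S_H\ge\mathbb E_\pi S_H^2\ge(1-D_H^2)^4\ge1-4D_H^2$. This is the right-hand inequality.

For the left-hand inequality, work under $\pi$ and let $R_h=\sqrt{\pi'(a_h\mid x_h)/\pi(a_h\mid x_h)}$. Then $\mathbb E[R_h\mid x_h]=1-f_h$ and $\mathbb E[R_h^2\mid x_h]\le1$. Define $Y_0=1$ and $Y_h=\min(1,Y_{h-1}R_h)$. We have
$$\mathbb E[(1-Y_h)^2\mid x_h]\le\mathbb E[(1-Y_{h-1}R_h)^2\mid x_h]\le(1-Y_{h-1})^2+2f_h.$$
Multiply by $S_h$, which is determined by $x_h$ and is at most $S_{h-1}$. Since $S_{h-1}f_h=S_{h-1}-S_h$, telescoping gives $\mathbb E[S_H(1-Y_H)^2]\le2\mathbb EF$. Thus $\mathbb E(1-Y_H)^2\le3\mathbb EF$. Finally, $Y_H^2\le\min(1,\mathcal P'/\mathcal P)$, so
$$\mathrm{TV}\le\mathbb E(1-Y_H^2)\le2\,\mathbb E(1-Y_H)\le\sqrt{12\,\mathbb EF}.\qquad∎$$

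### A.2 Proof of Theorem 3.3

**Step 1 (The version space).** This is the standard likelihood argument, also used by GPW. For every $\pi$,
$$\mathbb E\frac{\mathcal L(\pi)}{\mathcal L(\pi^\star)}\le1,\qquad\mathbb E\sqrt{\frac{\mathcal L(\pi)}{\mathcal L(\pi^\star)}}\le\exp\big(-mD_H^2(\mathcal P_M^\pi,\mathcal P_M^{\pi^\star})\big).$$
By Markov's inequality and a union bound, with probability at least $1-2\delta/3$ neither random variable exceeds $e^d$ times its stated bound for any $\pi$. The first bound gives $\pi^\star\in V$. For $\pi\in V$ the square root is at least $e^{-d/2}$, so $D_H^2(\mathcal P_M^\pi,\mathcal P_M^{\pi^\star})\le3d/(2m)$. The triangle inequality then gives $D_H^2(\mathcal P_M^\pi,\mathcal P_M^{\pi_0})\le6d/m$. Fix a training sample with these properties.

**Step 2 (Completeness).** Fix $\pi\in V$ and a trajectory, and define $f_h,F$ for the pair $(\pi_0,\pi)$. If all $f_h\le\eta$, a validator for $\pi$ rings with probability $F$. Otherwise $F>\eta$. In both cases it rings with probability at most $F/\eta$. By Lemma A.1 and a union bound, the stopping rate is at most $24Kd/(\eta m)\le\alpha$.

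**Step 3 (The expert is rarely exposed).** Put $u_t(\pi)=u(\pi;p_t,T_t)$. Among $K+1$ independent validators from $p_t$, at most $\kappa$ are exposed. Exchangeability gives $\mathbb E_{\pi\sim p_t}u_t(\pi)\le\kappa/K$. Comparing the expert's multiplicative weight with the total weight,
$$e^{\frac12\sum_tu_t(\pi^\star)}\le\prod_t(1+u_t(\pi^\star))\le|\Pi|e^{n\kappa/K}.$$
Let $\bar u_t$ be the mean of $u(\pi^\star;p_t,T)$ over a fresh test sequence $T$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_t(\bar u_t/2-u_t(\pi^\star))$ has mean at most $1$. With probability at least $1-\delta/3$, therefore,
$$\frac1n\sum_t\bar u_t\le\frac{4d}n+\frac{4\kappa}K\le\frac{\epsilon^2}{24}.$$

**Step 4 (Soundness).** Independently draw a trajectory from $(N,\pi^\star)$, the stopping seed, and a validator for $\pi^\star$. If this validator rings before $\tau$, then either it is exposed or the trajectory is inadmissible. This has probability at most $\epsilon^2/12$.

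For each seed, apply Lemma A.1 to $\pi^\star$ and the switched policy. Their distances $f_h$ vanish from $\tau$ on, so $F$ is at most the probability that the validator rings before $\tau$. By Jensen's inequality, the total variation between the two trajectory laws is at most $\epsilon$ on average over the seed. Each regret is a difference of expectations of a $[0,1]$-valued function under these two laws, so it is at most $\epsilon$. ∎

The seed can also be drawn once and kept. By Markov's inequality, this gives a nonrandomized stopping time at constant confidence, with a constant-factor loss in $\alpha$ and $\epsilon$.

### A.3 Proof of Theorem 3.4

Let $m_0$ be the claimed bound and $\mu=8\alpha/\beta$. Choose an integer $Q$ with $m_0/Q+\sqrt{6/Q}\le\beta/8$. Suppose that a learner succeeds with $m<m_0$ on the instances below. Put $\chi(1)=1$, $\chi(0)=-1$, and $\chi(a)=0$ for all other actions.

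**Step 1 (The instances).** Add two components to the state, both drawn uniformly at the start of an episode and then held fixed. They are a *tag* $v\in[Q]$ and a *context*
$$\omega=(j_k,\sigma_k)_{k\in[B]}\in([\kappa]\times\{\pm1\})^B.$$
Also add an absorbing state, which has zero cost and in which all policies play $0$. The class is $\{\pi^k:k\in[B]\}$, where $\pi^k$ acts as $\pi_{j_k,b\sigma_k}$.

An instance is indexed by $k\in[B]$ and a map $\psi:[Q]\to[\kappa]$.

- The expert is $\pi^k$.
- The test environment draws $(v,\omega)$ and runs $N_{j_k}$.
- The training environment starts in the absorbing state with probability $1-\mu$. Otherwise it draws $(v,\omega)$, runs $N_{\psi(v)}$ through its decision step, and then moves to the absorbing state.
- The cost is $(1-\sigma_k\chi(a))/2$ on $E_{j_k}$ and zero elsewhere.

Both environments are MDPs. By (D1)–(D3), the law of the expert's test state sequence is the same in all instances. We may therefore treat the test rollouts as part of the learner's internal randomness. Draw $k$ and $\psi$ uniformly and independently.

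**Step 2 (The regret of a fixed output).** Run the output in $N_j$ with tag $v$ and context $\omega$, and define
$$r(v,\omega,j)=\Pr(\tau\le h^\star),\qquad g(v,\omega,j)=b^{-1}\,\mathbb E\big[\mathbf 1[\tau>h^\star]\,\chi(a_{h^\star})\big].$$
We claim that $|g|\le1$, and that both regrets against expert $k$ are at least
$$\frac b2\Big(\beta-\mathbb E\,r(v,\omega,j_k)-\mathbb E[\sigma_k\,g(v,\omega,j_k)]\Big).\tag{1}$$

Suppose first that the output is proper. By (D3), it and the expert both follow $\pi_\circ$ before $h^\star$, and its bias at $h^\star$ is at most $b$ in absolute value. Both regrets equal
$$\tfrac12\,\mathbb E\Big[\mathbf 1[\tau>h^\star]\big(b\,\mathbf 1[x_{h^\star}\in D_{j_k}]-\sigma_k\chi(a_{h^\star})\big)\Big],$$
where the expectation is under the output policy. Now (D4) gives (1).

Suppose instead that $b=1$ and the output is arbitrary. Both regrets are at least its stopped cost minus the expert's full cost. The former is $\frac12(1-\mathbb Er-\mathbb E[\sigma_kg])$ and the latter is at most $\frac12(1-\beta)$. This again gives (1).

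**Step 3 (An output serves few experts).** Take inner products under a uniform triple $(v,\omega,j)$, and let $\bar r$ be the mean of $r$. Define
$$\xi_k=\kappa\mathbf 1[j=j_k]-1,\qquad\xi'_k=\kappa\sigma_k\mathbf 1[j=j_k].$$
Given $j$, the functions in either family are independent and have mean zero. Each family is thus orthogonal, with squared norms at most $\kappa$. The bracket in (1) equals $\beta-\bar r-y_k$, where $y_k=\langle r,\xi_k\rangle+\langle g,\xi'_k\rangle$. Bessel's inequality gives $\sum_ky_k^2\le4\kappa$.

Let $\mathcal E$ be the event that $\bar r\le\beta/4$ and the regret against expert $k$ is at most $\epsilon$. Since $2\epsilon/b\le\beta/4$, this event forces $y_k\ge\beta/2$. For a fixed output, it holds for at most $16\kappa/\beta^2$ values of $k$.

**Step 4 (A successful learner achieves $\mathcal E$).** The stopping rate is at least $\mu\hat r$, where $\hat r=\mathbb E_{v,\omega}\,r(v,\omega,\psi(v))$. Completeness therefore implies $\hat r\le\beta/8$.

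Given $k$, the training data and the output, the values of $\psi$ on unseen tags are independent and uniform. Their contribution to $\hat r$ has mean at least $\bar r-m/Q$ and variance at most $1/Q$. By Chebyshev's inequality and the choice of $Q$, we have $\bar r\le\hat r+\beta/8$ with probability at least $5/6$. Hence $\Pr(\mathcal E)\ge2/3-1/6=1/2$.

**Step 5 (Information in the labels).** Compare with the experiment in which $\pi_\circ$ generates the training data. There the output is independent of $k$, so $\mathcal E$ has probability at most $16\kappa/(\beta^2B)$.

By (D3), $\pi^k$ differs from $\pi_\circ$ in training only at the decision step, and only if $j_k=\psi(v)$. For every $k$ and $\psi$, this occurs with probability at most $\mu/\kappa$. The KL divergence of the biased bit from a fair bit is at most $b^2$, so the divergence between the two experiments is at most $m\mu b^2/\kappa$. Data processing applied to $\mathcal E$ gives
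$$\frac{m\mu b^2}\kappa\ge\frac12\log\frac{\beta^2B}{16\kappa}-\log2=\frac12\log\frac{\beta^2B}{64\kappa}.$$
This says $m\ge m_0$, a contradiction. ∎

### A.4 Proof of Lemma 3.5

Prune a subtree of $G$ until it has exactly $\kappa$ leaves. Label each edge with an action that produces it, and let $w(z)$ count the leaves at or below $z$. At an internal node $z$, the policy $\pi_\circ$ chooses the label of child $z'$ with probability $w(z')/w(z)$. At every other node of $G$, it plays a fair bit.

Define a reference Markov chain whose state records the paths so far of $\kappa$ labeled particles, all starting at the root. At each step, the $w(z)$ particles at an internal node $z$ are divided uniformly at random among its children, with $w(z')$ particles going to child $z'$. A particle halts when it reaches a leaf. Each leaf receives exactly one particle, and a given particle moves from $z$ to $z'$ with probability $w(z')/w(z)$.

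In $N_j$, while particle $j$ is still moving, condition each transition on that particle following the edge labeled by the action. If no edge has that label, use a fixed default edge. Once particle $j$ has halted, use the reference transitions. Let $E_j$ consist of the pairs $(h,s)$ at which particle $j$ has just reached a leaf. Let $D_j$ consist of the histories with $(h,s_h)\in E_j$ and $z_h$ equal to that leaf.

Condition (D1) holds by construction. Averaging the transitions of $N_j$ over the action of $\pi_\circ$ recovers the reference chain, which gives (D2). Under $(N_j,\pi_\circ)$, the memory follows particle $j$ until $h^\star$. It is at an internal node before that step, and at that step it is at a leaf belonging to $j$ alone. This gives (D3), and (D4) with $\beta=1$. Membership in $D_j$ depends only on $(h,s_h,z_h)$, so every $\pi_{j,y}$ is a $G$-policy. ∎

### A.5 Proof of Theorem 3.6

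For the lower bound, apply Theorem 3.4 and Lemma 3.5 with $\kappa=\min\{\ell(G),\lfloor B/128\rfloor\}$. Then $L/256\le\kappa\le L$, and
$$\log\frac B{64\kappa}\ge\max\Big\{\log2,\ \log\frac B{64L}\Big\}=\Omega\big(\log(eB/L)\big).$$

If $L=\ell(G)$, the upper bound follows from Lemma 3.2 and Theorem 3.3 with $\eta=1$.

If $L=B$, ignore the test data and use $K'=\lceil12/\epsilon^2\rceil$ independent validators for every policy in $V$. On any fixed trajectory, a fresh validator for $\pi^\star$ rings strictly before its $K'$ copies with probability at most $1/(K'+1)$. Step 4 of Appendix A.2 then gives soundness, and Step 2 bounds the stopping rate by $24BK'd/m$. ∎

### A.6 Proof of Proposition 3.7

The graphs for the first action and for all actions are trees, with $A$ and $A^{H-1}$ leaves respectively.

For the previous action, a subtree has at most $A$ leaves in its deepest layer and at most $A-1$ in each other non-root layer. Keeping one internal node in each layer before the last attains this bound.

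For the last $k$ actions, identify $\mathcal A$ with $\mathbb Z_A$. There are $H-k$ full layers of $A^k$ words, and at most $A^k$ earlier nodes. Every word in a full layer after the first has a parent with digit sum zero, because the forgotten digit can be chosen freely. All words with nonzero sum can therefore be leaves.

For the running sum, index nodes by the numbers $(i,j)$ of zeros and ones played. There are $O(H^2)$ nodes. Keep the path $i=0$ and the rows with even $j$. Attach each $(i,j)$ with $i\ge1$ and odd $j$ as a leaf of $(i,j-1)$. This gives $\Omega(H^2)$ leaves.

Finally, consider an automaton with $W$ states, so that $\ell(G)\le WH$. If a reachable branching state lies on a cycle, some path visits it $\Omega(H)$ times, and each visit supplies an off-path successor as a leaf. Otherwise every path meets at most $W$ branching nodes. There are then at most $A^W$ maximal paths, and hence at most $A^W$ leaves. ∎

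## B Proofs from the Private Memory Section

### B.1 Proof of Lemma 4.2

Let $\kappa=\lfloor e^{kq/200}\rfloor$.

**Step 1 (The reference process).** Each of $\kappa$ particles plays a bit at every step. The state records all bits played so far. The particles are partitioned into groups, initially singletons. Members of a group play the same bit and are on guard at the same steps. All arbitrary choices below follow a fixed rule, so groups and guards are functions of the current state.

The *merging phase* has $kq$ rounds of $q$ steps each. A round proceeds as follows.

1. Form as many disjoint batches of $q^2$ groups as possible. In each batch, assign $q$ groups to each slot $x\in[q]$. A group in slot $x$ is on guard only at step $x$ of the round. Leftover groups are not on guard.
2. At every step, each group independently plays $1$ with probability $1/q$.
3. Say that a group has *type* $(x,y)$ if it has slot $x$ and played $1$ at step $y$ and at no other step of the round. In each batch and for each $x<y$, merge one group of type $(x,y)$ with one of type $(y,x)$, if both exist.

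The *final phase* has $q^2$ steps. At its $i$th step, the $i$th group is on guard and plays a fair bit, while all other groups play the opposite bit. If there is no $i$th group, all particles play a common fair bit. They do the same in any remaining steps before $H$.

**Step 2 (The decoy system).** Let $\pi_\circ$ play $1$ with probability $1/q$ in the merging phase and with probability $1/2$ afterwards. This is also each particle's conditional law given the state. In $N_j$, condition each reference transition on particle $j$ playing the action taken. Let $E_j$ contain all states at step $H$. Then (D1) and (D2) hold.

Say that $j$ *catches* $i$ if particle $i$ plays $1$ at a step when $j$ is on guard. Let $D_j$ contain the histories $x_H$ for which

- (a) the action taken was $0$ at every step when $j$ was on guard, and
- (b) $j$ has caught every other particle.

One bit tracks (a), and $s_H$ determines (b). Thus $\pi_{j,y}$ is a two-state policy. In $N_j$ the actions taken are those of particle $j$. For $i\ne j$, condition (b) for $i$ therefore contradicts condition (a) for $i$. This proves (D3), and it remains to prove (D4).

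**Step 3 (Few groups remain).** A group in slot $x$ has type $(x,y)$ with probability $q^{-1}(1-1/q)^{q-1}\ge1/(eq)$. A batch therefore contains that type with probability at least $1-e^{-1/e}>0.3$. Types $(x,y)$ and $(y,x)$ involve different groups and occur independently. The expected number of merges in a batch is thus at least $0.09\binom q2\ge q^2/50$.

Let $g_t$ be the number of groups after $t$ rounds. If $g_t\ge q^2$, the batches contain at least half the groups, so the conditional mean of $g_{t+1}$ is at most $0.99g_t$. Since $g_t$ never increases,
$$\mathbb E\big[g_{t+1}\mathbf 1[g_{t+1}\ge q^2]\big]\le0.99\,\mathbb E\big[g_t\mathbf 1[g_t\ge q^2]\big].$$
Using $q\ge500$, we obtain
$$\Pr(g_{kq}\ge q^2)\le\kappa e^{-kq/100}\le e^{-2.5k}\le\tfrac12\,4^{-k}.$$

**Step 4 (The trigger probability).** When two groups merge, each has just played $1$ during the other's guard. By induction, any two particles in the same group have caught each other.

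Particle $j$ is on guard at most once per round, at a step fixed before the round begins. It plays $0$ at all these steps with probability at least $(1-1/q)^{kq}\ge4^{-k}$. With probability at least $\frac124^{-k}$, this happens and fewer than $q^2$ groups remain.

In that case, the group of $j$ has a turn in the final phase. With probability $1/2$ it plays $0$ on that turn, and $j$ catches every particle outside its group. Conditions (a) and (b) then both hold. This proves (D4) with $\beta=4^{-k-1}$. ∎

### B.2 Proof of Lemma 4.3

An action $a$ *resets* $\pi$ at step $t<H$ if $z\mapsto\phi_t^\pi(z,s_t,a)$ is constant. Otherwise this map is $z\mapsto z\oplus c$ for some bit $c$. Along a trajectory, call a step a *reset* if the action taken resets $\pi$. Call it *locked* if the action taken does not reset $\pi$ but the other action would.

For a distribution $p$ on $\{0,1\}$ and $\gamma>0$, put $\bar p=\min\{p(0),p(1)\}$ and define a distribution on $\{0,1,*\}$ by
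$$\nu_{\gamma,p}(a)=e^{-\gamma\bar p}p(a)\quad(a=0,1),\qquad\nu_{\gamma,p}(*)=1-e^{-\gamma\bar p}.$$
For $0\le r<t$, take $\gamma=\sqrt{(t-r)/\lambda}$ and $p=\pi(\cdot\mid x_t)$, and set
$$\varphi_{r,t}=\begin{cases}\nu_{\gamma,p}(a_t)&\text{if }t\text{ is locked},\\ \nu_{\gamma,p}(a_t)+\nu_{\gamma,p}(*)&\text{otherwise}.\end{cases}$$
Let $\Gamma=C_0\sqrt{H\lambda}$ for a large absolute constant $C_0$. Define $\mathcal T_\pi$ to be the set of trajectories such that
$$\prod_{r<t<h}\varphi_{r,t}\ge e^{-\Gamma}\quad\text{whenever }0\le r<h\le H\text{ and }(r,h)\text{ contains no reset}.\tag{2}$$

Steps 1 and 2 show that $\mathcal T_\pi$ has high probability under $\pi$ in any environment. Steps 3 to 5 bound the exposure. Write $p_t=\pi(a_t\mid x_t)$.

**Step 1 (Unlocked steps).** At every step, define
$$w_{r,t}=\nu_{\gamma,p}(a_t)+\nu_{\gamma,p}(*)=1-y(1-p_t),\qquad y=e^{-\gamma\bar p}.$$
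If $\bar p=0$, then $w_{r,t}=1$ almost surely. Otherwise,
$$\mathbb E[1/w_{r,t}\mid x_t]\le\frac{\bar p}{1-y}+\frac{1-\bar p}{1-y\bar p}\le\Big(\bar p+\frac1\gamma\Big)+(1-\bar p+y\bar p)\le1+\frac2\gamma.$$
Here we used $x/(1-e^{-x})\le1+x$ and $xe^{-x}\le1$. Since $\sum_{i\le H}i^{-1/2}\le2\sqrt H$, it follows that $\mathbb E\prod_{t>r}w_{r,t}^{-1}\le e^{4\sqrt{H\lambda}}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\lambda}$,
$$\sum_{t>r}\log(1/w_{r,t})\le4\sqrt{H\lambda}+\lambda+\log H\quad\text{for all }r<H.$$
All terms are nonnegative. The unlocked steps therefore contribute $O(\sqrt{H\lambda})$ to the negative logarithm of the product in (2).

**Step 2 (Locked steps).** The *age* of step $t$ is $t-\rho$, where $\rho$ is the last reset before $t$, or $0$ if there is none. The age is determined by $x_t$. For each power of two $\Delta\le H$, at most $H/\Delta$ steps have age exactly $\Delta$.

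Start a product at any such step. Multiply it by $0$ at a reset, by $1/p_t$ at a locked step, and by $1$ otherwise. Each multiplier has conditional mean at most $1$. By Ville's maximal inequality, the product ever exceeds $2e^\lambda(H/\Delta)^2$ with probability at most $e^{-\lambda}\Delta^2/(2H^2)$. Summing over the starting steps and over $\Delta$ gives a total failure probability of at most $e^{-\lambda}$.

Outside this failure event, the locked steps of age at least $\Delta$ in any reset-free interval satisfy
$$\sum\log(1/p_t)\le\Lambda_\Delta:=\lambda+\log2+2\log(H/\Delta).$$
At a locked step, $\varphi_{r,t}\ge p_t^{\gamma+1}$, because $\bar p\le1-p_t\le\log(1/p_t)$. In a reset-free interval $(r,h)$ we also have $t-r\le\mathrm{age}(t)$, so
$$\gamma\le\sum_{\Delta\le\mathrm{age}(t)}\sqrt{2\Delta/\lambda},$$
where the sum is over powers of two. The locked steps thus contribute at most
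$$\Lambda_1+\sum_{\Delta\le H}\sqrt{2\Delta/\lambda}\,\Lambda_\Delta=O(\sqrt{H\lambda}).$$
Together with Step 1, this gives $\Pr_{N,\pi}(\mathcal T_\pi)\ge1-2e^{-\lambda}$ when $C_0$ is large enough.

**Step 3 (Aligning the exposed validators).** Fix a state sequence, a two-state base policy $\pi_0$, and a list of validators. For each exposed validator $i$, let $\pi_i$ be its policy, and choose a witnessing action sequence $a^i$ with histories $x^i_t$. Write $z_t^i(a)$ for the memory of $\pi_i$ along $a$, and $z^0_t(a)$ for that of $\pi_0$. We thin the set of exposed validators three times, each time calling the remaining set $I$.

*First*, keep validators with a common first ringing time $h$ and a common value of $z_h^0(a^i)$. This loses a factor of at most $2H$. For distinct $i,j\in I$, validator $i$ rings at $x_h^i$ but not at $x_h^j$. The base policy is the same at both histories, so
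$$z_h^i(a^i)\ne z_h^i(a^j).\tag{3}$$
No validator rings before $h$ on any of these witnesses. Put $\zeta=\sqrt{2\eta}=1/(8H^{3/2})$. Since total variation is at most $\sqrt{2d_H^2}$,
$$|\pi_i(1\mid x_t^j)-\pi_0(1\mid x_t^j)|\le\zeta\qquad(i,j\in I,\ t<h).\tag{4}$$

*Second*, let $t_0<h$ be the last step at which two of the numbers $\pi_0(1\mid x_t^j)$, $j\in I$, differ by more than $2\zeta$. If there is no such step, put $t_0=0$ and keep all of $I$.

If $t_0>0$, the bit $z_{t_0}^0(a^j)$ divides $I$ into two nonempty classes. By (4), for each $i\in I$, the bit $z_{t_0}^i$ differs on any two witnesses from different classes. Since it takes only two values, it is constant on each class. Keep validators with a common value of $(z_{t_0}^0(a^j),a_{t_0}^j)$, which loses a factor of at most $4$.

In either case, $z_{t_0+1}^i(a^j)$ is now independent of $j\in I$. By (4) and the choice of $t_0$,
$$|\pi_i(1\mid x_t^i)-\pi_j(1\mid x_t^j)|\le4\zeta\qquad(i,j\in I,\ t_0<t<h).\tag{5}$$

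*Third*, let $r_i$ be the last reset of $\pi_i$ along $a^i$ in $(t_0,h)$, or $t_0$ if there is none. Keep validators with a common value $r_i=r$ and, if $r>t_0$, a common action $a_r^i$. This loses a factor of at most $2H$.

For every remaining $i$, the bit $z_{r+1}^i(a^j)$ is independent of $j\in I$, and $\pi_i$ has no reset along $a^i$ in $(r,h)$. The set $I$ contains at least a $1/(16H^2)$ fraction of the exposed validators.

**Step 4 (A pattern fits few validators).** A *pattern* is a sequence $X=(X_t)_{r<t<h}$ with entries in $\{0,1,*\}$. It *fits* $i$ if, at every $t$, either $X_t=a_t^i$, or $X_t=*$ and step $t$ is not locked for $\pi_i$ along $a^i$.

Suppose $X$ fits $i$. Run the automaton of $\pi_i$ from $z_{r+1}^i(a^i)$ on any action sequence that agrees with $X$ outside its stars. No action in such a sequence resets $\pi_i$. The bit at step $h$ is therefore an affine function $\Psi_i$, over $\mathbb F_2$, of the starred coordinates.

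If $X$ also fits $j$, then $\Psi_i(a^j)=z_h^i(a^j)$. By (3), the affine function $1\oplus\Psi_i(a^i)\oplus\Psi_i$ equals $1$ at $a^i$ and $0$ at the witness of every other validator that $X$ fits. These functions are linearly independent. There are at most $H-1$ stars, so the space of affine functions has dimension at most $H$. Hence $X$ fits at most $H$ members of $I$.

**Step 5 (A random pattern fits each validator often).** Fix $i_0\in I$. Draw the entries $X_t$ independently from
$$\frac{\nu_{\gamma,\pi_{i_0}(\cdot\mid x_t^{i_0})}(\cdot)+1/H}{1+3/H},\qquad\gamma=\sqrt{(t-r)/\lambda}\le\sqrt H.$$
Each coordinate of $\nu_{\gamma,p}$ is $(\gamma+1)$-Lipschitz in $p(1)$, and $4\zeta(\gamma+1)\le1/H$. By (5), the displayed law is pointwise at least $\nu_{\gamma,\pi_i(\cdot\mid x_t^i)}/(1+3/H)$ for every $i\in I$.

The witness of $i$ is admissible, so (2) shows that $X$ fits $i$ with probability at least $(1+3/H)^{-H}e^{-\Gamma}\ge e^{-\Gamma-3}$. Step 4 now gives $|I|\le He^{\Gamma+3}$. The number of exposed validators is thus at most
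$$16H^3e^{\Gamma+3}=\exp\big(O(\sqrt{H\lambda})\big).\qquad∎$$

### B.3 Proof of Theorem 4.1

**One state.** Apply Theorem 3.6 with $\ell(G)=1$.

**Two states.** For the upper bound, apply Lemma 4.3 with $\lambda=\log(48/\epsilon^2)$, which is at most $H$ when $C$ is large. Theorem 3.3 gives
$$m^\star_2(B)\le H^3\epsilon^{-3}\exp\big(O(\sqrt{H\lambda})\big)\log B.$$
The factor $H^3\epsilon^{-3}$ is absorbed in the exponential.

For the lower bound, let $k$ be the largest integer with $\beta:=4^{-k-1}\ge8\epsilon$. Then $k\ge1$ and $k=\Theta(\log(1/\epsilon))$. Put $q=\lfloor\sqrt{(H-1)/(k+1)}\rfloor$, which is at least $500$ when $C$ is large. Lemma 4.2 gives a decoy system of strength $\beta$ and size $\kappa=\exp(\Theta(\sqrt{H\log(1/\epsilon)}))$. For large $C$ we also have $B\ge(\kappa/\epsilon^2)^2$. Theorem 3.4 with $b=1$ then shows that every learner, proper or not, needs
$$m\ge\frac\kappa2\log\frac{\epsilon^2B}\kappa\ge\frac\kappa4\log B.$$

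**Three or more states.** A state sequence has only $2^{H-1}$ completions by actions $a_{1:H-1}$, and each completion exposes at most one validator. Theorem 3.3, with $\eta=1$ and all trajectories admissible, gives the upper bound for arbitrary policies.

For the lower bound, use the environments $N_w$ of Proposition 3.1. Let $\pi_\circ$ play fair bits, let $E_w$ contain all states at step $H$, and let $D_w$ contain the histories $x_H$ with key $w$. This is a decoy system of size $2^{H-1}$ and strength $1$, with three-state policies. Theorem 3.4 gives
$$m=\Omega\big(2^H\epsilon^{-3}\log(B/2^{H+5})\big).$$
For $B\ge4^H$ and $H\ge10$, the logarithm is at least $\frac14\log B$. ∎
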